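\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\cut}{cut}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\QC}{\mathsf{QC}}
\newcommand{\NoSig}{\mathsf{NoSig}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\QIP}{\mathrm{QIP}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\EXP}{\mathrm{EXP}}
\newcommand{\NEXP}{\mathrm{NEXP}}

\title{Non-causal networks and the power of interactive proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network tested by a verifier plays the role of the prover in an interactive proof. For networks with a definite causal order, efficient tests recognize exactly the languages in PSPACE. We show that the class becomes EXP when the prover is an arbitrary process matrix connecting polynomially many laboratories of the verifier. This holds for quantum verifiers, and already for classical verifiers whose laboratories each receive one bit and return one fair coin. The proof uses the no-signalling proof systems of Kalai, Raz and Rothblum, together with a graph colouring test whose optimal non-causal score is inversely proportional to an optimal no-signalling score. When both honest and dishonest provers are restricted to deterministic classical processes, the class is NEXP, and three laboratories suffice for a constant gap between completeness and soundness. Quantum control of the order, as in the quantum switch, leaves the class at PSPACE. As an application, approximating the optimal score of a non-causal network in a test described by circuits is EXP-complete.
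\end{abstract}

\section{Introduction}

In an interactive proof, an efficient verifier exchanges messages with an untrusted prover of unlimited power. The languages that can be verified in this way form the class PSPACE, whether the messages are classical \cite{LFKN,Shamir} or quantum \cite{KW,JJUW}. With classical messages, the class stays the same in a broad family of post-quantum theories \cite{Bharti}. All these results assume that the messages are ordered in time, so that the prover is a causal network \cite{GW}.

Quantum theory in local laboratories is also consistent with networks that have no definite causal order \cite{OCB,CDPV}. Chiribella and Ebler \cite{CE} proposed to assess the power of such networks by optimizing their score in a test set up by a verifier. They showed that the optimization is a semidefinite program, whose value is determined by the max relative entropy between the test and the set of no-signalling channels. For causal networks, they pointed out the link with interactive proofs. For non-causal networks, two questions remain. How hard is the optimization? And what can a verifier learn from a network that scores well?

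In this paper we answer both questions. The verifier runs polynomially many laboratories, each of which receives one message and emits one message. A single prover connects the laboratories, and no order among them is assumed. The class of verifiable languages depends on the networks available to the prover:
\begin{center}
\begin{tabular}{lll}
\hline
Networks available to the prover & Class & \\
\hline
quantum control of the order & PSPACE & Proposition \ref{prop:qc}\\
all process matrices & EXP & Theorem \ref{theo:exp}\\
deterministic classical processes & NEXP & Theorem \ref{theo:nexp}\\
\hline
\end{tabular}
\end{center}
Thus, unless $\PSPACE=\EXP$, the assumption of causal order is essential to the theorems $\IP=\PSPACE$ and $\QIP=\PSPACE$. The last two classes are those obtained with several provers who are forbidden to communicate: EXP for no-signalling provers \cite{KRR} and NEXP for classical ones \cite{BFL}. Here no ban on communication is imposed. Soundness comes from the logical consistency of the network, together with determinism in the case of NEXP.

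The result for general networks rests on a simple test. Each laboratory announces a random colour out of four, and the prover tries to select two adjacent vertices of a graph, held by laboratories with different colours. In a definite order the prover succeeds with probability at most $3/4$. Without causal order, we find that the optimal probability is exactly $3/(4\kappa)$, where $\kappa\le 1$ measures how well no-signalling players can colour the graph. A prover who beats $3/4$ therefore demonstrates that the graph is \emph{not} four-colourable. The theorem of Kalai, Raz and Rothblum \cite{KRR} supplies graphs for which this demonstration captures all of EXP.

For deterministic networks we use a different mechanism. The verifier forces the answers of the prover to be compatible with two opposite causal orders, so that the prover has to act as two isolated players. We show that a deterministic network can meet this demand without creating a paradox.

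Earlier work on the complexity of indefinite causal order treats the network as a trusted computer. Efficient deterministic classical processes are confined to $\mathrm{UP}\cap\mathrm{coUP}$ \cite{BWtame}. Efficient process matrix computation is contained in PP \cite{AGB}, and Shmueli \cite{Shmueli} recently showed that it can solve NP. Deutsch's closed timelike curves give PSPACE \cite{AW}. Advantages in query complexity were found in Ref.~\cite{AMP}. The max relative entropy of signalling was used to bound violations of causal inequalities in Ref.~\cite{LC}, and connections between classical non-causality and nonlocality are developed in Refs.~\cite{BGR,Dourdent,Leitherer}. To our knowledge, the power of non-causal networks as untrusted provers has not been determined before.

Section \ref{sec:frame} sets up the framework and Section \ref{sec:qc} treats quantum control of the order. Section \ref{sec:col} solves the colouring test, which is used in Section \ref{sec:exp} to characterize general provers. Deterministic provers are the subject of Section \ref{sec:det}. Section \ref{sec:app} gives the consequences for network optimization and Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

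\section{The framework of non-causal networks}\label{sec:frame}

\subsection{Networks and tests}

Consider $N$ laboratories. Laboratory $j$ receives a system $\mathcal H_j^{\rm in}$ and emits a system $\mathcal H_j^{\rm out}$, both finite-dimensional. A \emph{network}, or \emph{process matrix} \cite{OCB}, is an operator $C\ge0$ on $\bigotimes_j(\mathcal H_j^{\rm out}\otimes\mathcal H_j^{\rm in})$ such that
\begin{equation}\label{norm}
\Tr[\,C\,(A_1\otimes\cdots\otimes A_N)\,]=1
\end{equation}
whenever each $A_j$ is the Choi operator of a channel in laboratory $j$. We write $\All$ for the set of networks. It includes the causally ordered ones.

In a \emph{test}, the verifier prepares a joint state of private registers $E_1,\dots,E_N$. Laboratory $j$ applies a channel from its input and $E_j$ to its output and $E_j$. Finally, the verifier measures the private registers and declares whether the test is passed. The probability of passing is $\Tr[\Omega C]$, where the \emph{performance operator} $\Omega\ge0$ is the Choi operator of the operation associated with passing (a transpose is absorbed in $C$). For a set of networks $\mathsf S$, we define
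\[
\omega_{\mathsf S}:=\sup_{C\in\mathsf S}\Tr[\Omega C].
\]
Chiribella and Ebler \cite{CE} proved that
\begin{equation}\label{CEdual}
\omega_{\All}=\min\{\lambda\mid \Omega\le\lambda D\ \text{for some}\ D\in\NoSig\}=2^{D_{\max}(\Omega\|\NoSig)},
\end{equation}
where $\NoSig$ is the set of Choi operators of $N$-partite no-signalling channels. The exponent is their \emph{max relative entropy of signalling}.

\subsection{Classical networks and no-signalling boxes}

In a \emph{classical test} the laboratories share a random seed. Laboratory $j$ measures its input in the computational basis, obtaining $x_j$, and emits a basis state $y_j$ computed from $x_j$ and the seed. The verdict is computed from the seed and $x=(x_1,\dots,x_N)$. The operator $\Omega$ is then diagonal. Its entry $\Omega(y|x)$ is the probability that the laboratories respond to $x$ with $y$ and the test is passed.

A classical test is \emph{public-coin} if the $y_j$ are independent uniform strings, chosen without looking at the inputs, and the verdict is a function of $(x,y)$ alone.

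In a classical test only the diagonal $W(x|y):=\langle y,x|C|y,x\rangle$ matters. It is non-negative and satisfies
\begin{equation}\label{cnorm}
\sum_{x,y}W(x|y)\prod_jD_j(y_j|x_j)=1
\end{equation}
for all stochastic matrices $D_j$. We call such a function $W$ a \emph{classical network} \cite{BW}. Conversely, the diagonal operator defined by a classical network satisfies Eq.~(\ref{norm}), because the diagonal of the Choi operator of a channel is a stochastic matrix.

A \emph{box} is a conditional distribution $D(y|x)$. It is \emph{no-signalling} if, for every $j$, the sum $\sum_{y_j}D(y|x)$ does not depend on $x_j$. Equivalently, the outputs of any set of laboratories have a distribution that depends only on their own inputs. We will use the diagonal case of Eq.~(\ref{CEdual}):

\begin{prop}\label{prop:dual}
For a classical test with $\Omega\ne0$, the value $\omega_{\All}$ is attained by a classical network. It equals the least $\lambda$ such that $\Omega\le\lambda D$ entrywise for some no-signalling box $D$.
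\end{prop}

A proof is included in Appendix \ref{app:dual}.

A classical network is \emph{deterministic} if $W(x|y)=\delta_{x,w(y)}$ for a function $w=(w_1,\dots,w_N)$. Stochastic matrices are mixtures of functions, so Eq.~(\ref{cnorm}) becomes the \emph{fixed-point condition} \cite{BWfix}: for every choice of local functions $g=(g_1,\dots,g_N)$, exactly one $x$ satisfies $x=w(g(x))$. We write $\Det$ for the set of deterministic networks. Allowing random mixtures of them would not change $\omega_{\Det}$. The following consequence of the fixed-point condition is known (see e.g.\ Ref.~\cite{Dourdent}).

\begin{lemma}\label{lem:sep}
If $w$ is a deterministic network and $y\ne y'$, then some laboratory $j$ has $w_j(y)=w_j(y')$ and $y_j\ne y'_j$.
\end{lemma}

\begin{proof}
Otherwise there are local functions with $g_j(w_j(y))=y_j$ and $g_j(w_j(y'))=y'_j$ for all $j$. Then $w(y)$ and $w(y')$ are both fixed points. They are distinct, because $g$ maps them to $y$ and $y'$.
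\end{proof}

\subsection{Networks as provers}

An \emph{efficient verifier} is a polynomial-time algorithm that maps a string $z$ to circuits implementing a test. In particular, the number of laboratories and the lengths of the messages are polynomial in $|z|$. Finite alphabets are encoded as bit strings, and the verifier rejects inputs that encode nothing.

\begin{defi}
A language $L$ belongs to $\QIP[\mathsf S]$ if there is an efficient verifier whose test satisfies $\omega_{\mathsf S}\ge2/3$ for $z\in L$ and $\omega_{\mathsf S}\le1/3$ for $z\notin L$. It belongs to $\IP[\mathsf S]$ if the tests can be chosen classical.
\end{defi}

Enlarging $\mathsf S$ helps both honest and dishonest provers. These classes therefore need not grow with $\mathsf S$.

\section{Provers with quantum control of the order}\label{sec:qc}

The quantum switch \cite{CDPV} belongs to the family of circuits with quantum control of the causal order \cite{WDAB}, which we denote by $\QC$. Such a circuit has a message, a memory, and a control register with basis states $|K,k\rangle$. Here $K$ is the set of laboratories already used and $k\notin K$ is the next one.

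The circuit starts in a state with $K=\emptyset$. At each of $N$ steps, it passes the message through laboratory $k$, coherently in $(K,k)$. Between steps it applies an isometry, which must map states labelled $(K,k)$ to superpositions of states labelled $(K\cup\{k\},k')$. After the last step its registers are discarded. Networks with a fixed order are a special case.

\begin{prop}\label{prop:qc}
$\IP[\QC]=\QIP[\QC]=\PSPACE$.
\end{prop}

The proof is in Appendix \ref{app:qc}. It combines $\QIP=\PSPACE$ with the familiar simulation of a controlled order by controlled calls to the laboratories (cf.\ Refs.~\cite{PS,MB}). To go beyond PSPACE, we must therefore consider networks outside this family.

\section{Graph colouring and the max relative entropy of signalling}\label{sec:col}

\subsection{The colouring test}

Let $\Gamma$ be a graph with at least one edge, whose vertices are divided into parts $V_1,\dots,V_N$ with no edge inside a part. Parallel edges are allowed, and each edge has a name. The \emph{colouring test} of $\Gamma$ is the following public-coin test on laboratories $0,1,\dots,N$.
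\begin{enumerate}
\item Laboratory $0$ receives the name of an edge. Laboratory $j\ge1$ receives a vertex of $V_j$ or the symbol $\bot$.
\item Each laboratory emits an independent uniform colour in $\{0,1,2,3\}$.
\item The test is passed if the endpoints of the named edge were delivered to their two laboratories, all other laboratories $j\ge1$ received $\bot$, and those two laboratories emitted different colours.
\end{enumerate}

With a fixed order, the optimal probability is $3/4$ for every graph. Indeed, the second laboratory to receive a vertex draws its colour independently of everything that came before.

Without causal order one can do better. Take the complete graph on five vertices, with one vertex in each part. A colouring $y$ has $b(y)\le9$ bichromatic edges. Let the network select each of these edges with probability $1/9$ and deliver the corresponding inputs. With the remaining probability $1-b(y)/9$, let it deliver all five vertices and a fixed edge name.

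To check Eq.~(\ref{cnorm}), fix local functions and let $\chi$ be the colouring with which they respond to the five vertices. The left-hand side is $b(\chi)/9+1-b(\chi)/9=1$. The network is thus valid, and it passes with probability $10\cdot\frac34\cdot\frac19=\frac56$.

\subsection{The optimal score}

A \emph{no-signalling colouring} of $\Gamma$ is a no-signalling box $P$ in which party $j$ receives an element of $V_j\cup\{\bot\}$ and returns one of the four colours. For an edge $h$, let $P_h$ be the probability that its endpoints get different colours when both are queried. This probability does not depend on the other queries. Define
\[
\kappa(\Gamma):=\max_P\ \min_h\ P_h .
\]
One always has $\kappa(\Gamma)\ge3/4$, and $\kappa(\Gamma)=1$ if $\Gamma$ is four-colourable.

\begin{theo}\label{theo:col}
The colouring test of $\Gamma$ has the optimal score
\[
\omega_{\All}=\frac{3}{4\,\kappa(\Gamma)},
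\]
which is attained by a classical network.
\end{theo}

\begin{proof}
The entry $\Omega(y|x)$ equals $4^{-(N+1)}$ if $(x,y)$ passes the test, and is zero otherwise.

Suppose that $\Omega\le\lambda D$ with $D$ no-signalling. The marginal $P$ of $D$ on laboratories $1,\dots,N$ is a no-signalling colouring. For an edge $h$, take the input $x$ that names $h$, delivers its endpoints, and delivers $\bot$ elsewhere. Summing the inequality over the outputs $y$ that pass gives $3/4\le\lambda P_h$. This holds for every $h$, so $\lambda\ge3/(4\kappa)$.

Conversely, let $P$ attain $\kappa$, and define a box $D$ as follows. Laboratories $1,\dots,N$ query $P$ and apply one common, uniformly random permutation to the colours. Laboratory $0$ and the laboratories with input $\bot$ output fresh uniform colours instead. The box is no-signalling, being obtained from $P$ by local operations and shared randomness. After the permutation, the twelve ordered pairs of distinct colours are equally likely on any edge. Hence, if $(x,y)$ passes with the edge $h$,
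\[
D(y|x)=4^{-(N-1)}\,\frac{P_h}{12}\ \ge\ \frac{4\kappa}{3}\,\Omega(y|x).
\]
Proposition \ref{prop:dual} completes the proof.
\end{proof}

The random permutation is borrowed from the zero-knowledge proof of Goldreich, Micali and Wigderson \cite{GMW}. In that protocol it hides the colouring from the verifier. Here it makes the dual solution uniform on the passing events, so that the verifier can run the test without knowing any colouring.

Theorem \ref{theo:col} turns a limitation of no-signalling players into an ability of non-causal networks. The worse the players are at colouring the graph, the higher the score of the best network.

\section{The power of general non-causal provers}\label{sec:exp}

\subsection{From no-signalling games to graphs}

A $k$-player \emph{game} consists of a uniform seed $r$, questions $q_1(r),\dots,q_k(r)$, and a predicate $F(r,a_1,\dots,a_k)$ on the answers. Questions and answers are bit strings of fixed length. A \emph{local strategy} specifies each $a_i$ as a function of $q_i$. A \emph{no-signalling strategy} is a no-signalling box from questions to answers. We rely on the following theorem.

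\begin{prop}[Kalai, Raz and Rothblum \cite{KRR}]\label{prop:krr}
For every $L'\in\EXP$, a polynomial-time algorithm maps $z$ to circuits for a game with polynomially many players, with the following properties. If $z\in L'$, some local strategy wins for every seed. If $z\notin L'$, every no-signalling strategy wins with probability at most $1/2$.
\end{prop}

Since EXP is closed under complement, we can apply this result to the complement of the language we want to verify.

\begin{lemma}\label{lem:graph}
For every $L\in\EXP$ there are graphs $\Gamma_z$, with polynomially many parts $N$, whose colouring tests are implemented by an efficient verifier and which satisfy the following conditions. If $z\notin L$, then $\Gamma_z$ is four-colourable. If $z\in L$, then $\kappa(\Gamma_z)\le1-1/N^2$.
\end{lemma}

The proof is in Appendix \ref{app:graph}. By Theorem \ref{theo:col}, the colouring test of $\Gamma_z$ satisfies
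\begin{equation}\label{gap}
\omega_{\All}=\frac34\quad\text{if }z\notin L,\qquad\qquad
\omega_{\All}\ge\frac34+\frac{3}{4N^2}\quad\text{if }z\in L .
\end{equation}

\subsection{The characterization}

By adding laboratories, we can amplify the gap in Eq.~(\ref{gap}) and shorten every message to one bit. A Boolean circuit $F(x,y)$ with $x,y\in\{0,1\}^n$ defines a \emph{one-bit test}: laboratory $j$ receives the bit $x_j$ and returns a fair coin $y_j$, and the test is passed if $F(x,y)=1$. With the laboratories in a fixed order, this is a game against nature in the sense of Papadimitriou \cite{Papa}, and its value is computable in polynomial space.

\begin{theo}\label{theo:exp}
One has
\[
\IP[\All]=\QIP[\All]=\EXP .
\]
Moreover, for every $L\in\EXP$ and every polynomial $p$, there is an efficient verifier using one-bit tests on polynomially many laboratories such that
\begin{enumerate}
\item if $z\in L$, some classical network passes with probability at least $1-2^{-p(|z|)}$;
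\item if $z\notin L$, every network, classical or quantum, passes with probability at most $2^{-p(|z|)}$.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{app:exp}. The amplification needs care, because a dishonest network can connect different repetitions non-causally, and one cannot condition on the earlier ones. We instead construct a single dual solution for all the repetitions.

\section{The power of deterministic provers}\label{sec:det}

Some classical networks are not mixtures of deterministic ones, and are consistent only because their probabilities are finely tuned \cite{BW}. We now exclude such networks, for honest and dishonest provers alike.

\subsection{One prover that acts as two}

Consider a two-player game with questions $s(r)$ and $t(r)$, and let $\val$ be its maximum winning probability over local strategies. Fix an integer $M\ge2$ and write $[M]=\{1,\dots,M\}$. A \emph{cell} is a pair $c=(u,v)\in[M]^2$, with row $u$ and column $v$. Two cells are \emph{rivals} if they differ in both coordinates.

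The test has two main laboratories $A$ and $B$, which receive answers and output elements of $[M]$. It also has auxiliary laboratories, each of which receives one bit:
\begin{itemize}
\item for each $u\in[M]$, a laboratory $S_u$ that outputs a question for the first player;
\item for each $v\in[M]$, a laboratory $T_v$ that outputs a question for the second player;
\item for each unordered pair of rivals $\{c,c'\}$, a laboratory $R_{cc'}$ that outputs $c$ or $c'$.
\end{itemize}
For $c=(u,v)$, let $K_c$ consist of $S_u$, $T_v$, and all the $R_{cc'}$ with $c'$ a rival of $c$. The test runs as follows.
\begin{enumerate}
\item The verifier draws a seed $r$ and an independent uniform cell $c=(u,v)$.
\item Laboratories $A$, $B$, $S_u$ and $T_v$ output $v$, $u$, $s(r)$ and $t(r)$, respectively. Each $R_{cc'}$ in $K_c$ outputs $c$. Every other laboratory outputs a fixed default value.
\item The test is passed if the auxiliary laboratories that received $1$ are exactly those in $K_c$, and the inputs of $A$ and $B$ win the game on the seed $r$.
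\end{enumerate}

\begin{theo}\label{theo:two}
For every two-player game and every $M\ge2$, this test satisfies
\[
\val\ \le\ \omega_{\Det}\ \le\ \val+\frac2M .
\]
\end{theo}

The proof is in Appendix \ref{app:two}. Intuitively, the input $1$ means that a laboratory is consulted. If all auxiliary laboratories were consulted, their outputs would decide whether $A$ or $B$ acts first. Those in $K_c$ leave both orders possible, and so each answer must be independent of the other player's question.

\subsection{Three laboratories}

The smallest number of laboratories that admits a non-causal deterministic network is three \cite{BW}. In this case the optimization already contains the maximum cut problem.

Let $\mu$ be a distribution on pairs of vertices $(u,v)$, symmetric under exchange of $u$ and $v$. Define
\[
\cut(\mu):=\max_\chi\ \Pr[\chi(u)\ne\chi(v)],
\]
where $\chi$ ranges over two-colourings. Fix $m\ge1$ and index the laboratories modulo $3$.
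\begin{enumerate}
\item The verifier independently draws a uniform target $j\in\{0,1,2\}$, a pair $(u,v)$ from $\mu$, and uniform strings $\nu_0,\nu_1,\nu_2\in\{0,1\}^m$.
\item Each laboratory $k$ outputs $(u,\nu_k)$, except that laboratory $2$ outputs $(v,\nu_2)$ when $j=0$.
\item The test is passed if laboratory $j$ receives $\nu_{j+1}\oplus\nu_{j+2}$.
\end{enumerate}

\begin{theo}\label{theo:cut}
This test satisfies
\[
\frac{2+\cut(\mu)}6\ \le\ \omega_{\Det}\ \le\ \frac{2+\cut(\mu)}6+2^{1-m}.
\]
\end{theo}

The proof is in Appendix \ref{app:cut}. Each output of one laboratory fixes a direction of signalling between the other two. These directions form a table of bits that the prover cannot adapt to the verifier's choices.

\subsection{The characterization}

We use two published results. First, for every $\epsilon>0$, each language in NEXP has efficiently constructible two-player games with $\val=1$ on its members and $\val\le\epsilon$ on other strings \cite{BFL,FL}. Second, there are constants $c_0>s_0$ such that the same holds, with $\val\ge c_0$ and $\val\le s_0$, for \emph{XOR games} \cite{Hastad,CHTW}. In these games the answers are bits and the predicate depends only on the seed and the parity of the answers.

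\begin{theo}\label{theo:nexp}
One has
\[
\IP[\Det]=\QIP[\Det]=\NEXP .
\]
Moreover:
\begin{enumerate}
\item For every $\epsilon>0$, each $L\in\NEXP$ has an efficient classical verifier with $\omega_{\Det}=1$ for $z\in L$ and $\omega_{\Det}\le\epsilon$ for $z\notin L$. The number of laboratories depends only on $\epsilon$.
\item There are constants $c_1>s_1$ such that each $L\in\NEXP$ has an efficient classical verifier on three laboratories, with $\omega_{\Det}\ge c_1$ for $z\in L$ and $\omega_{\Det}\le s_1$ for $z\notin L$.
\end{enumerate}
\end{theo}

The proof is in Appendix \ref{app:nexp}. The number three is optimal unless $\PSPACE=\NEXP$. Indeed, deterministic networks on two laboratories have a fixed order, so for a classical test $\omega_{\Det}$ is computable in polynomial space.

\section{Applications}\label{sec:app}

\subsection{The complexity of network optimization}

Theorem \ref{theo:exp} determines the complexity of the optimization problem of Ref.~\cite{CE} for tests described by circuits.

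\begin{cor}
For tests described by circuits, distinguishing $\omega_{\All}\ge2/3$ from $\omega_{\All}\le1/3$ is EXP-complete. Approximating $D_{\max}(\Omega\|\NoSig)$ within any fixed additive constant is EXP-hard. Both statements hold already for one-bit tests.
\end{cor}

The second statement follows from Eq.~(\ref{CEdual}) by taking $p$ large. Since $\mathrm P\ne\EXP$, neither problem has a deterministic polynomial-time algorithm. This conclusion needs no complexity assumption.

When $\Omega$ is written out as a matrix, the optimum can be approximated in time polynomial in its dimension. For one-bit tests in a fixed order, backward induction even works in space polylogarithmic in the dimension. That saving is unlikely to extend to non-causal networks.

\begin{cor}
Suppose that an algorithm, given the $d\times d$ performance operator of a one-bit test, approximates $\omega_{\All}$ within $1/10$ using space polylogarithmic in $d$. Then $\PSPACE=\EXP$.
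\end{cor}

\begin{proof}
Run the algorithm on the tests of Theorem \ref{theo:exp}, computing the entries of $\Omega$ when they are requested. Since $\log d$ is polynomial in $|z|$, this decides $L$ in polynomial space.
\end{proof}

\subsection{Deciding whether non-causality helps}

It is also hard to tell whether a task admits any non-causal advantage.

\begin{cor}
It is EXP-hard to decide whether $\omega_{\All}>3/4$ for a public-coin test described by circuits, even under the promise that the optimal score in every fixed order is exactly $3/4$.
\end{cor}

\begin{proof}
Colouring tests satisfy the promise, and Eq.~(\ref{gap}) gives the reduction.
\end{proof}

\section{Conclusions}\label{sec:conc}

We characterized the languages that can be verified by testing a non-causal network on polynomially many laboratories. The class is PSPACE for quantum control of the order, EXP for general networks, and NEXP for deterministic classical networks. For general networks, the duality with no-signalling channels provides both the honest prover and the bound on dishonest ones.

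Some questions remain open. The protocol for EXP uses polynomially many laboratories and has a small completeness error, and we have not shown that either feature is necessary. We also do not claim that its honest prover obeys the purification postulate \cite{AFNB}. The class of languages verifiable with purifiable networks is not determined here. Finding it would show how reversibility affects what a single prover can demonstrate.

\appendix

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

We have seen that the diagonals of networks are exactly the classical networks. Hence $\omega_{\All}$ is the maximum of $\langle W,\Omega\rangle:=\sum_{x,y}W(x|y)\Omega(y|x)$ over classical networks.

Let $\mathcal V_j$ be the space of real functions of $(x_j,y_j)$ whose sum over $y_j$ does not depend on $x_j$. It is spanned by the stochastic matrices. The $j$-th no-signalling condition restricts the $j$-th tensor factor to $\mathcal V_j$. Together, the conditions therefore define the space $\bigotimes_j\mathcal V_j$, which has a basis $(D_i)$ consisting of product boxes.

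Any box in this space is a combination of the $D_i$ with coefficients adding up to $1$, as one sees by summing over $y$. So $W\ge0$ is a classical network if and only if $\langle W,D_i\rangle=1$ for all $i$.

The resulting linear program is feasible, since the uniform $W$ is a network. It is bounded, since the uniform box is strictly positive. By linear programming duality,
\[
\omega_{\All}=\min\Big\{\sum_i\lambda_i\ \Big|\ \lambda_i\in\mathbb R,\ \ \sum_i\lambda_iD_i\ge\Omega\Big\}.
\]
A feasible combination is non-negative and nonzero. It therefore equals $\lambda D$ with $\lambda=\sum_i\lambda_i>0$ and $D$ a no-signalling box. Conversely, every $\lambda D\ge\Omega$ is such a combination. \qed

\section{Proof of Proposition \ref{prop:qc}}\label{app:qc}

\paragraph{Upper bound.}
Pad all messages to a common length. Extra input qubits are discarded and extra output qubits are blank, which does not change $\omega_{\QC}$. Dilate the channel of laboratory $k$ to a unitary $L_k$ on the message and $E_k$.

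We construct an ordinary quantum interactive proof with $N$ rounds. The verifier holds $E_1,\dots,E_N$ and a register containing a set $K$, initially empty. In each round it receives an index register $k$ and a message. It performs the two-outcome measurement that asks whether $k\in[N]\setminus K$, and rejects if not. Otherwise, controlled on $k$, it applies $L_k$ and flips the bit of $K$ corresponding to $k$. It then returns the index and the message. After $N$ rounds it performs the final measurement of the test.

A prover can simulate any circuit in $\QC$ by keeping its own copy of the used set. The isometries of the circuit preserve $K\cup\{k\}$, so the verifier's copy remains correct in every branch. At the end that copy equals $[N]$ and factors out. The acceptance probability is thus the same as in the test.

Conversely, take any prover, which we may assume to be unitary. In the branch where no rejection has occurred, the joint state starts with $K=\emptyset$ and norm at most one. Between two calls it evolves by a contraction $Z$ that maps labels $(K,k)$ to labels $(K\cup\{k\},k')$.

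The operator $(I-Z^\dagger Z)^{1/2}$ is block-diagonal with respect to $K\cup\{k\}$. Complete $Z$ to an isometry by storing the output of this operator in a new orthogonal sector of the memory. In that sector, send blank messages to the unused laboratories in increasing order and store their replies. Complete the initial state in the same way. The result is a circuit in $\QC$. The new sectors add non-negative terms to the probability of passing, so the circuit does at least as well as the prover.

The maximum acceptance probability is therefore $\omega_{\QC}$, and $\QIP[\QC]\subseteq\QIP=\PSPACE$ by Ref.~\cite{JJUW}.

\paragraph{Lower bound.}
Every language in PSPACE has a public-coin interactive proof \cite{Shamir}, say with $N$ rounds and coins drawn from a set $Y$. Let laboratory $j$ receive the transcript $x_j$ up to and including the $j$-th message of the prover, and return the coins $y_j$. The test is passed if each $x_{j+1}$ extends $(x_j,y_j)$ and the final transcript is accepting. The honest prover is a network with fixed order.

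For soundness, let $\pi(\cdot)$ be the optimal acceptance probability of the original protocol from a partial transcript. Set
\[
D_j(y_j|x_j)=\frac{\pi(x_j,y_j)}{|Y|\,\pi(x_j)}
\]
when $\pi(x_j)>0$, and let $D_j$ be uniform otherwise. On a passing event all these values of $\pi$ are positive, $\pi(x_{j+1})\le\pi(x_j,y_j)$, and $\pi(x_N,y_N)=1$. Hence $\prod_jD_j\ge|Y|^{-N}/\pi(\emptyset)$ there. It follows that $\Omega\le\pi(\emptyset)\prod_jD_j$, and Eq.~(\ref{cnorm}) gives $\omega_{\QC}\le\omega_{\All}\le\pi(\emptyset)$. \qed

\section{Proof of Lemma \ref{lem:graph}}\label{app:graph}

Apply Proposition \ref{prop:krr} to the complement of $L$. For each seed $r$, the predicate $F(r,\cdot)$ is a circuit on the answer bits. Apply the standard reduction from circuit satisfiability to three-colourability \cite{GJS}, and add one vertex adjacent to all the others. In polynomial time this gives a graph $H_r$, with a \emph{reference vertex} and one \emph{answer vertex} for each answer bit, such that:
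\begin{itemize}
\item[(a)] Every proper four-colouring yields winning answers, if a bit is read as $1$ exactly when its vertex has the colour of the reference vertex.
\item[(b)] For any winning answers, there is a proper four-colouring in which the reference vertex has colour $1$ and each answer vertex is coloured by its bit.
\end{itemize}
By adding isolated vertices, we may assume that every $H_r$ has vertex set $[N]$, with the reference and answer vertices in the same positions.

Give position $j$ a label $\ell_j(r)$. The label is the empty string for the reference vertex, the question $q_i(r)$ for an answer vertex of player $i$, and the seed $r$ for any other vertex. Let $V_j$ consist of the pairs $(j,\ell)$, with $\ell$ any string of the appropriate length. For every $r$, place a copy of $H_r$ on the vertices $(j,\ell_j(r))$. This defines $\Gamma_z$. An edge is named by a seed $r$ and an edge of $H_r$. Names can be checked and endpoints computed in polynomial time, so the verifier is efficient.

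Suppose that $z\notin L$, and take a local strategy that always wins. Give the reference vertex colour $1$. Colour an answer vertex $(j,q)$ by the corresponding bit of that player's answer to $q$. By (b), this extends to a proper colouring of each copy of $H_r$. The extensions do not conflict, because the remaining vertices of a copy belong to no other copy. So $\Gamma_z$ is four-colourable.

Suppose that $z\in L$, and let $P$ be a no-signalling colouring. Define a strategy for the game as follows. On questions $q_1,\dots,q_k$, query $P$ at the reference vertex, at the answer vertices labelled by these questions, and at $\bot$ elsewhere. Read the answers as in (a). The answers of any set of players are determined by the colours of their own vertices and of the fixed reference vertex. The strategy is therefore no-signalling.

On the seed $r$, replacing the queries $\bot$ by the remaining vertices of the copy of $H_r$ does not change the distribution of the answers. By (a), the winning probability is at least the probability that $P$ colours a random copy properly. This probability is thus at most $1/2$, and some copy is coloured improperly with probability at least $1/2$. That copy has fewer than $N^2/2$ edges, so one of them is monochromatic with probability at least $1/N^2$. \qed

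\section{Proof of Theorem \ref{theo:exp}}\label{app:exp}

\paragraph{Upper bound.}
Let $d_{\rm in}$ and $d_{\rm out}$ be the total input and output dimensions. They are at most exponential in a polynomial of $|z|$. In each laboratory, choose an affine basis of Choi operators of channels whose entries have rational real and imaginary parts. Then Eq.~(\ref{norm}) reduces to at most $(d_{\rm in}d_{\rm out})^2$ explicit linear equations.

Within the affine space they define, the set of networks contains the Hilbert--Schmidt ball of radius $1/d_{\rm in}$ around $I/d_{\rm in}$. Every network has trace $d_{\rm out}$, and so has norm at most $d_{\rm out}$. The operator $\Omega$ can be computed to the required precision in exponential time. The ellipsoid method \cite{GLS} then approximates $\omega_{\All}$ within $1/10$ in exponential time. Hence $\IP[\All]\subseteq\QIP[\All]\subseteq\EXP$.

\paragraph{Amplification.}
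Let $L\in\EXP$, take $\Gamma_z$ from Lemma \ref{lem:graph}, and set
\[
\delta=\frac{3}{8N^2},\qquad \tau=\frac34+\delta,\qquad m=\Big\lceil\frac{p(|z|)}{2\delta^2}\Big\rceil .
\]
Run $m$ copies of the colouring test on disjoint sets of laboratories. The repeated test is passed if at least $\tau m$ copies are passed. We encode all inputs as strings of one length $b$, and colours as pairs of bits.

If $z\in L$, use the product of $m$ optimal classical networks. Since they act on disjoint laboratories, the product satisfies Eq.~(\ref{cnorm}). The copies pass independently, each with probability at least $\tau+\delta$ by Eq.~(\ref{gap}). By Hoeffding's inequality, the failure probability is at most $e^{-2m\delta^2}\le2^{-p(|z|)}$.

If $z\notin L$, let $\chi$ be a proper colouring of $\Gamma_z$. For one copy, draw random local functions $g_j:\{0,1\}^b\to\{0,1\}^2$ as follows.
\begin{itemize}
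\item With probability $4\delta$, draw one uniform permutation $\sigma$ of the colours and set $g_j=\sigma\circ\chi$ on $V_j$ for all $j\ge1$. All other values, including those of $g_0$, are independent and uniform.
\item With probability $1-4\delta$, all values are independent and uniform.
\end{itemize}
Let $D(y|x)=\Pr[g(x)=y]$, and let $U$ be the uniform box. On every event, $D/U\ge1-4\delta=4(1-\tau)$. On an event that passes the colouring test,
\[
\frac DU=4\delta\cdot\frac{16}{12}+1-4\delta=\frac{4\tau}{3}.
\]
Therefore, on every event that passes the repeated test,
\begin{equation}\label{ratio}
\frac{D^{\otimes m}}{U^{\otimes m}}\ \ge\ \Big(\frac{\tau}{3/4}\Big)^{\tau m}\Big(\frac{1-\tau}{1/4}\Big)^{(1-\tau)m}\ \ge\ e^{2m\delta^2},
\end{equation}
where the last step is Pinsker's inequality. The performance operator equals $U^{\otimes m}$ on passing events and vanishes elsewhere. Proposition \ref{prop:dual} gives $\omega_{\All}\le e^{-2m\delta^2}\le2^{-p(|z|)}$.

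\paragraph{Reduction to one-bit messages.}
Replace each laboratory $j$ of the repeated test by two groups of $b$ laboratories, each receiving one bit and returning one fair coin. The inputs of the two groups form strings $x_j^{(1)}$ and $x_j^{(2)}$. The verifier rejects unless they are equal, and calls their common value $x_j$. It defines the $c$-th bit of $y_j$ as the parity of the coins of group $c$. It then applies the verdict of the repeated test to $(x,y)$.

If $z\in L$, the honest network delivers each $x_j$ bit by bit to both groups and reads the two parities as $y_j$. Any local channels in the new laboratories induce a channel from $x_j$ to $y_j$, so Eq.~(\ref{cnorm}) still holds. Fair coins induce uniform colours, and the probability of passing is unchanged.

If $z\notin L$, define a box $D'$ on the new laboratories. Draw the functions $g_j$ as above, independently for each copy. Let group $c$ of laboratory $j$ output uniform bits, conditioned on their parity being the $c$-th bit of $g_j(x_j^{(c)})$. Summing over any one output of a group leaves the other outputs of that group uniform, whatever the inputs. Thus $D'$ is a mixture of products of no-signalling boxes, and is itself no-signalling.

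When $x_j^{(1)}=x_j^{(2)}$ for all $j$, the ratio of $D'$ to the new uniform box equals $D^{\otimes m}(y|x)/U^{\otimes m}(y|x)$. Eq.~(\ref{ratio}) and Proposition \ref{prop:dual} again give $\omega_{\All}\le2^{-p(|z|)}$. This proves both items of the theorem, and with them $\EXP\subseteq\IP[\All]$. \qed

\section{Proof of Theorem \ref{theo:two}}\label{app:two}

\paragraph{Lower bound.}
Let $(\alpha,\beta)$ be an optimal local strategy. For an arbitrary list of outputs $y$, set $a_u=\alpha(y_{S_u})$ and $b_v=\beta(y_{T_v})$.

Call a cell $c$ a \emph{winner} if $R_{cc'}$ outputs $c$ for every rival $c'$. Two winners cannot be rivals, so they share a row or a column. It follows that all winners lie in one row or all lie in one column. Indeed, if two distinct winners share a row, a cell outside that row cannot share a column with both.

First define a network $w^0$ that sends $1$ to every auxiliary laboratory and treats $A$ and $B$ as follows.
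\begin{itemize}
\item If there is no winner, $A$ and $B$ receive fixed answers.
\item If there are winners and they all lie in row $u$, then $A$ receives $a_u$ and $B$ receives $b_{y_A}$.
\item Otherwise the winners lie in one column $v$. Then $B$ receives $b_v$ and $A$ receives $a_{y_B}$.
\end{itemize}
This network satisfies the fixed-point condition, because it can be run sequentially. The auxiliary laboratories act first, and their outputs determine an order for $A$ and $B$.

Call $y$ \emph{settled} if the cell $c=(u,v):=(y_B,y_A)$ is a winner. In that case $w^0$ sends $a_u$ to $A$ and $b_v$ to $B$, under either of the last two rules. We will use the following observation:
\begin{itemize}
\item[$(*)$] If $y$ is settled with cell $c$, and $y'$ agrees with $y$ on $A$, $B$ and $K_c$, then $y'$ is settled with the same cell and the same answers $a_u,b_v$.
\end{itemize}
Now define $w(y)=w^0(y)$ if $y$ is not settled. If $y$ is settled with cell $c$, let $w(y)$ be $w^0(y)$ with the auxiliary inputs outside $K_c$ changed to $0$.

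To check that $w$ is a network, fix local functions $g$. Let $x^0$ be the unique fixed point of $w^0\circ g$, and let $y^0=g(x^0)$. If $y^0$ is not settled, then $w(y^0)=x^0$ is a fixed point of $w\circ g$. If $y^0$ is settled with cell $c$, then $g(w(y^0))$ agrees with $y^0$ on $A$, $B$ and $K_c$. By $(*)$, $w(y^0)$ is again a fixed point.

For uniqueness, let $x$ be any fixed point of $w\circ g$, and let $y=g(x)$. If $y$ is not settled, then $x$ is a fixed point of $w^0\circ g$. So $y=y^0$ and $x=w(y^0)$.

If $y$ is settled with cell $c$, let $x'$ be $x$ with all auxiliary inputs set to $1$. Then $g(x')$ agrees with $y$ on $A$, $B$ and $K_c$. By $(*)$ we have $w^0(g(x'))=x'$, so $x'=x^0$. Applying $(*)$ once more gives $x=w(y)=w(y^0)$.

In the test, the verifier's outputs are always settled with the chosen cell $c$. The network $w$ therefore sends $1$ exactly to $K_c$ and answers $\alpha(s(r))$ and $\beta(t(r))$. It passes with probability $\val$.

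\paragraph{Upper bound.}
Let $w$ be any deterministic network. The verifier's outputs are determined by the tuple $(u,v,s,t)$. Call the tuple \emph{regular} if, on these outputs, the auxiliary laboratories that receive $1$ are exactly those in $K_{(u,v)}$, the others receiving $0$.

Take regular tuples $(u,v,s,t)$ and $(u,v',s,t')$ with $v\ne v'$, and let $c,c'$ be their cells. These cells are not rivals, so $K_c\cap K_{c'}=\{S_u\}$. Compare the two runs:
\begin{itemize}
\item $S_u$, $B$, and the auxiliary laboratories outside $K_c\cup K_{c'}$ have the same outputs in both.
\item The laboratories in exactly one of $K_c$ and $K_{c'}$ have different inputs.
\end{itemize}
The laboratory provided by Lemma \ref{lem:sep} must therefore be $A$. So $A$ receives the same answer in both runs.

Now fix $(u,s)$. If regular tuples occur for at least two values of $v$, then $A$ receives the same answer in all of them. Indeed, two tuples with the same $v$ can both be compared with a tuple having a different $v$. Call this answer $\alpha_u(s)$. Otherwise choose $\alpha_u(s)$ arbitrarily, and note that regular tuples occur for at most one $v$.

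Since $v$ is uniform and independent of $(u,r)$, the probability that the run is regular and $A$ does not receive $\alpha_u(s(r))$ is at most $1/M$. The symmetric argument gives functions $\beta_v(t)$ for $B$. For each cell, $(\alpha_u,\beta_v)$ is a local strategy, and the cell is independent of $r$. The probability of passing is thus at most $\val+2/M$. \qed

\section{Proof of Theorem \ref{theo:cut}}\label{app:cut}

For two-colourings $\chi_0,\chi_1,\chi_2$, define
\[
\Sigma:=\Pr[\chi_1(u)=0,\chi_2(v)=1]+\Pr[\chi_2(u)=0,\chi_0(u)=1]+\Pr[\chi_0(u)=0,\chi_1(u)=1].
\]
For bits $a,b$ one has $2(1-a)b=[a\ne b]+b-a$. Since $u$ and $v$ have the same distribution, the linear terms cancel, and
\[
2\Sigma=\Pr[\chi_1(u)\ne\chi_2(v)]+\Pr[\chi_2(u)\ne\chi_0(u)]+\Pr[\chi_0(u)\ne\chi_1(u)].
\]
Let $\eta=\Pr[\chi_1(u)\ne\chi_2(u)]$. The first term is at most $\eta+\cut(\mu)$, and the other two add up to at most $2-\eta$. Hence
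\begin{equation}\label{sigma}
\Sigma\le\frac{2+\cut(\mu)}2 .
\end{equation}
Equality holds when $\chi_1=\chi_2=1-\chi_0$ is an optimal cut.

\paragraph{Upper bound.}
Let $w$ be a deterministic network. Applying Lemma \ref{lem:sep} to outputs that differ in one laboratory shows that $w_j$ does not depend on $y_j$.

Once $y_k$ is fixed, at least one of $w_{k+1}$ and $w_{k+2}$ is constant. Otherwise we could change $y_{k+1}$ and $y_{k+2}$ so that both inputs change, contrary to Lemma \ref{lem:sep}. Set $h_k(y_k)=0$ if $w_{k+1}$ is constant for this $y_k$, and $h_k(y_k)=1$ otherwise. In the latter case $w_{k+2}$ is constant.

Suppose that the target is $j$. If $h_{j+1}(y_{j+1})=1$, then $w_j$ is determined by $y_{j+1}$. Averaging over $\nu_{j+2}$, the probability that this occurs and the test is passed is at most $2^{-m}$. The same bound holds for the case $h_{j+2}(y_{j+2})=0$, by averaging over $\nu_{j+1}$. The probability of passing is therefore at most
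\[
2^{1-m}+\Pr[\,h_{j+1}(y_{j+1})=0,\ h_{j+2}(y_{j+2})=1\,].
\]
Conditionally on $\nu_0,\nu_1,\nu_2$, the last probability equals $\Sigma/3$ for the colourings $\chi_k=h_k(\,\cdot\,,\nu_k)$. Eq.~(\ref{sigma}) gives the upper bound.

\paragraph{Lower bound.}
We adapt the Lugano process of Ara\'ujo, Feix, Baumeler and Wolf \cite{BW}. Take colourings that attain equality in Eq.~(\ref{sigma}). Given $y$, let $h_k$ be the value of $\chi_k$ on the vertex output by laboratory $k$. Call laboratory $j$ \emph{active} if $(h_{j+1},h_{j+2})=(0,1)$. At most one laboratory is active. Set $w_j(y)=\nu_{j+1}\oplus\nu_{j+2}$ if $j$ is active, and $w_j(y)=0$ otherwise. If $j$ is active, changing $y_j$ leaves it active and leaves $w(y)$ unchanged.

Fix local functions $g$, and let $y^0=g(0,0,0)$. The list $g(w(y^0))$ can differ from $y^0$ only at a laboratory active at $y^0$. So $w(y^0)$ is a fixed point. Conversely, let $x$ be a fixed point and $y=g(x)$. Then $y^0$ can differ from $y$ only at a laboratory active at $y$, so $x=w(y)=w(y^0)$.

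Thus $w$ is a deterministic network. It passes whenever the target is active, which happens with probability $\Sigma/3=(2+\cut(\mu))/6$. \qed

\section{Proof of Theorem \ref{theo:nexp}}\label{app:nexp}

A nondeterministic exponential-time machine can guess the table of $w$. It then checks the linear equations from the first paragraph of Appendix \ref{app:exp} and computes the probability of passing within $1/10$. Hence $\IP[\Det]\subseteq\QIP[\Det]\subseteq\NEXP$.

For item 1, take two-player games with $\val=1$ for $z\in L$ and $\val\le\epsilon/2$ for $z\notin L$. Apply Theorem \ref{theo:two} with $M=\max\{2,\lceil4/\epsilon\rceil\}$ rounded up to a power of two. The number of laboratories is $2+2M+M^2(M-1)^2/2$. This also proves $\NEXP\subseteq\IP[\Det]$.

For item 2, take XOR games for $L$. Introduce a vertex for each question of each player. For every seed $r$ add three edges, using new vertices that belong to $r$ alone:
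\begin{itemize}
\item if the answers must differ, a path of length three from $s(r)$ to $t(r)$;
\item if the answers must agree, a path of length two from $s(r)$ to $t(r)$, and an isolated edge;
\item if both parities win, three isolated edges;
\item if neither parity wins, a triangle.
\end{itemize}
A two-colouring of the question vertices is a local strategy. Its best extension cuts three edges of the seed $r$ if the strategy wins on $r$, and two otherwise.

Let $\mu$ select a uniform seed, one of its three edges, and a uniform orientation. Then $\cut(\mu)=(2+\val)/3$. By Theorem \ref{theo:cut}, the three-laboratory test has $\omega_{\Det}$ within $2^{1-m}$ of $(8+\val)/18$. The verifier can sample its ternary choices with arbitrarily small constant error. Taking $m$ to be a large constant leaves a gap of at least $(c_0-s_0)/36$ between the two cases. \qed

\end{document}
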